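# Worst-Case Overshoot of Inpainting by Rotated Haar-Wavelet Soft Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the inpainting algorithm of Chan, Setzer, and Steidl with soft shrinkage can leave the range of its data. Let the number of wavelet levels be fixed, let the thresholds lie in $[\lambda,\kappa\lambda]$, and let the data be bounded by $B$. For every sufficiently large $\kappa$, we construct masks, binary data, and pixelwise rotations on $N$ pixels for which every limit of the algorithm has a value of at least $BN^{1-c_1/\sqrt\kappa}$. This holds up to a factor depending on $\kappa$ and an additive term $O(\kappa^2\lambda N)$. We also prove an upper bound of the same form, with exponent $1-c_2/\sqrt\kappa$, for all masks, data, and pixelwise rotations. Hence, for large $\kappa$, the worst-case overshoot factor is $N^{1-\Theta(1/\sqrt\kappa)}$ as $N\to\infty$, provided that $B/\lambda\ge N^{2c_1/\sqrt\kappa}$. For the underlying $\ell_1$ model, no condition on the contrast is needed.

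**Key words.** image inpainting, anisotropic methods, wavelet shrinkage, discrete maximum principle, lower bounds

**AMS subject classifications.** 68U10, 65T60, 65N12, 90C25

## 1. Introduction.

An inpainting method receives the values of an image $f$ on a nonempty subset $C$ of an $n\times n$ grid $\Omega$ and fills in the other pixels. We set $N=n^2$ and write $P_C$ for multiplication by the indicator of the mask $C$. Chan, Setzer, and Steidl [3] proposed the following method, which builds on the framelet algorithm of Cai, Chan, and Shen [1].

> **Algorithm** ([3, Algorithm I.1] with $p=1$)
>
> Choose $u_0$ and compute $u_{i+1}=P_Cf+(I-P_C)A^{\mathrm T}\mathcal T(Au_i)$ for $i=0,1,\dots$.
>
> Output: $u^*=\lim u_i$

Here $A$ is the undecimated Haar transform with $m$ levels. The operator $\mathcal T$ rotates the pair of first-order coefficients at each pixel and level, applies soft shrinkage to all high-pass coefficients, and rotates back. By [3, Theorem 4.5], the iteration converges for all masks, all rotations, and all positive thresholds.

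We ask what can be guaranteed about the limit in the same generality. Suppose that $|f|\le B$ on $C$ and that the thresholds lie in $[\lambda,\kappa\lambda]$. The algorithm is modeled on functionals such as

$$\int |v\cdot\nabla u|+\kappa\,|v^\perp\cdot\nabla u|\,dx,\qquad |v(x)|=1 .$$

These do not increase when $u$ is truncated to $[-B,B]$. One might therefore hope that $\|u^*\|_\infty$ exceeds $B$ by at most a factor depending on $\kappa$ and $m$. A coercivity argument, of the kind on which the convergence proof rests, gives only $\|u^*\|_\infty=O((\kappa B+\lambda)N)$.

It is well known that discretizations of anisotropic diffusion can violate the exact maximum principle. Nonnegative $3\times3$ stencils are in general available only for mild anisotropy [13], and larger ones were constructed in [4]. For the scheme [14] that inspired [3], and for the stencil family in [11], stability is established in the Euclidean norm. The lack of a maximum principle in anisotropic inpainting is pointed out in [9]. On the other hand, violations are often bounded. Schatz [10] and Leykekhman and Li [6] proved that discrete harmonic finite element functions on quasi-uniform meshes exceed their boundary values by at most a mesh-independent factor, in polygons and convex polyhedra, respectively. Error estimates for restoration with unrotated wavelet frames are given in [2]. We are not aware of an earlier lower bound for the algorithm above that grows with $N$ at fixed $\kappa$, or of an upper bound on its overshoot factor that is sublinear in $N$.

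We prove both. There are positive constants $c_1,\dots,c_4,\kappa_0$, depending only on $m$, such that for $N\ge\kappa\ge\kappa_0$

$$c_3\,\kappa^{-1}B\,N^{1-c_1/\sqrt\kappa}-\kappa^2\lambda N\;\le\;\sup\|u^*\|_\infty\;\le\;c_4\big(\kappa^2B\,N^{1-c_2/\sqrt\kappa}+\lambda N\big).\tag{1}$$

The supremum is taken over all masks, rotations, data, and thresholds as above. Thus no weak maximum principle holds for large $\kappa$. At high contrast, the exponent $1$ from the coercivity argument can be lowered by an amount of order $\kappa^{-1/2}$, and by no more. The example uses binary data and thresholds that do not depend on the position. Its mask and rotations are designed for the purpose, so (1) describes the worst case and not typical images.

Section 2 fixes the notation. In section 3, we construct the example from a tree of rectangles, each of which is forced to amplify the gray value of its children. Section 4 proves the upper bound by induction over scales.

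## 2. Rotated Haar-wavelet shrinkage.

We use periodic boundary conditions, as in the convergence analysis of [3]. The number $m\ge1$ of levels is fixed, $d:=2^m$, and $n\ge d$. We write $X\lesssim Y$ if $X\le cY$ with a constant $c$ that depends only on $m$. Squares and rectangles are axis-parallel sets of pixels, and a *cell* is a $2\times2$ square.

At level $k$, three high-pass coefficients belong to each pixel $x$. Their filters have entries $\pm4^{-k}$ on the window $x+\{0,\dots,2^k-1\}^2$. Two of them are of first order. This pair is multiplied by a $2\times2$ rotation, which may depend on $x$ and $k$ and stays fixed during the iteration. The third, mixed coefficient is not rotated.

We denote the resulting $3mN$ coefficients by $\langle a_j,u\rangle$, their windows by $W_j$, and their base pixels by $x_j\in W_j$. The entries of a rotated filter are bounded by $\sqrt2\cdot4^{-k}$, so

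$$\sum_y|a_j(y)|\le\sqrt2,\qquad \sum_j|a_j(y)|\le 4m .\tag{2}$$

For a cell $Q$ with values $u_{00},u_{10},u_{01},u_{11}$, let

$$D_Qu=(D_1,D_2):=(u_{00}-u_{11},\;u_{10}-u_{01})$$

be the vector of diagonal differences. The unrotated first-order coefficients at level 1 are $b_1=(D_1-D_2)/4$ and $b_2=(D_1+D_2)/4$. Choosing a rotation therefore amounts to choosing a unit vector $v_Q\in\mathbb R^2$, and the rotated coefficients are

$$\tfrac1{\sqrt8}\,v_Q\cdot D_Qu,\qquad \tfrac1{\sqrt8}\,v_Q^\perp\cdot D_Qu .\tag{3}$$

With the mixed coefficient $b_3$, we have $u_{00}-u_{10}=2(b_1+b_3)$ and $u_{00}-u_{01}=2(b_2+b_3)$. Consequently,

$$|\nabla u|(x):=|u(x+(1,0))-u(x)|+|u(x+(0,1))-u(x)|\le4\sum_{j\text{ of level }1,\ x_j=x}|\langle a_j,u\rangle| .\tag{4}$$

We write the thresholds as $\lambda\theta_j$ with weights $\theta_j\in[1,\kappa]$. Let $\varphi_s(t)=t^2/2$ for $|t|\le s$ and $\varphi_s(t)=s|t|-s^2/2$ otherwise. This is the Moreau envelope of $s|\cdot|$. Define

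$$F_\lambda(u):=\frac1\lambda\sum_j\varphi_{\lambda\theta_j}(\langle a_j,u\rangle)\quad(\lambda>0),\qquad F_0(u):=\sum_j\theta_j|\langle a_j,u\rangle| .$$

For $\lambda>0$, Theorem 4.5 of [3] states that the algorithm converges, for every $u_0$, to a solution of

$$\operatorname*{argmin}\{F_\lambda(u):\ u=f\text{ on }C\}.\tag{5}$$

We treat all solutions of (5) for all $\lambda\ge0$. The case $\lambda=0$ is the $\ell_1$ model. From the definition of $\varphi_s$,

$$F_0(u)-\frac\lambda2\sum_j\theta_j^2\le F_\lambda(u)\le F_0(u).\tag{6}$$

**Lemma 2.1.** *If $u$ solves (5), then there are numbers $\sigma_j$ such that*

$$|\sigma_j|\le\kappa,\qquad \sigma_j\langle a_j,u\rangle\ge\max\{0,\ |\langle a_j,u\rangle|-\lambda/4\},$$

*and $\mu:=\sum_j\sigma_ja_j$ vanishes outside $C$.*

*Proof.* Some subgradient $\mu=\sum_j\sigma_ja_j$ of $F_\lambda$ at $u$ vanishes outside $C$. Put $t=\langle a_j,u\rangle$. For $\lambda=0$, we have $|\sigma_j|\le\theta_j$ and $\sigma_jt=\theta_j|t|$. For $\lambda>0$, the number $\sigma_j$ is the projection of $t/\lambda$ onto $[-\theta_j,\theta_j]$. Hence $\sigma_jt\ge\min\{t^2/\lambda,|t|\}\ge\max\{0,|t|-\lambda/4\}$. ∎

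## 3. An example with nearly linear overshoot.

The example rests on one observation. Suppose that two adjacent pixels of a cell are known to be zero. Then $D_Qu$ consists, up to signs, of the other two values. A large threshold on the second coefficient in (3) pushes these two values toward a ratio that we can prescribe through $v_Q$. We use such cells to couple constant rectangles. The rectangles first merge in a tree, similar to the H-tree of circuit design [7], and then shrink to constant size.

**Plates.** Fix integers $L\ge7$ and $\nu\ge1$, and set

$$q:=1-\frac1L,\qquad t_0:=16,\qquad t_i:=\lceil 2t_{i-1}/q\rceil .$$

Then $2t_{i-1}\le t_i\le3t_{i-1}$. Moreover, $t_i+1\le(2/q)(t_{i-1}+1)$, so $t_i\le17(2/q)^i$.

We define blocks $\mathcal B_i$ of width $2Lt_i$ and height $Lt_i$ that contain disjoint rectangles, called *plates*. The top $t_i$ rows of $\mathcal B_i$ form a plate of *generation* $i$. For $i\ge1$, we place four transposed copies of $\mathcal B_{i-1}$ side by side directly below this plate. They fit because

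$$4Lt_{i-1}\le2Lt_i,\qquad t_i+2Lt_{i-1}\le Lt_i .$$

In each copy, the plate of generation $i-1$ is a vertical strip whose upper end touches the new plate. These four plates are the *children* of the new plate.

On top of $\mathcal B_\nu$ we stack squares of sides $t_{\nu-1},\dots,t_0$, aligned on the left. They are the plates of generations $\nu+1,\dots,2\nu$, and the only child of each is the plate below it. The whole arrangement fits into a square of side $2Lt_\nu$. We assume

$$2Lt_\nu+2d\le n\tag{7}$$

and place it in $\Omega$ with a margin of $d$ pixels.

Let $t_P$ denote the shorter side of a plate $P$. Its longer side is at most $2Lt_P$. The *core* of $P$ is obtained by deleting its outermost ring of pixels.

**Teeth.** A plate $P$ and a child $P'$ face each other along $\omega=\min\{t_P,t_{P'}\}$ pairs of adjacent pixels. We call these pairs their *contact* and number them $1,\dots,\omega$. Note that $\omega\ge\max\{16,t_P/3,t_{P'}/3\}$. Both pixels of the pair with number $k$ are called *teeth* if $k$ is a multiple of $3$ and $k\le\omega-2$.

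Let $\pi(x)\in\{0,1\}$ be the checkerboard color of a pixel $x$. Successive teeth of $P$ in a contact have different colors. Each color therefore occurs at least $\lfloor(\omega-2)/6\rfloor\ge\omega/12$ times among them.

**Mask and data.** Plates of generation $0$ get the height $B_P:=B$. If $P$ has $k_P\in\{1,4\}$ children $P'$, we set

$$B_P:=\alpha_PB_{P'},\qquad \alpha_P:=q\,k_P\,t_{P'}/t_P\in(0,3].\tag{8}$$

The product of these ratios telescopes, and the last plate has height $(2q)^{2\nu}B$.

Let $u^\circ$ be equal to $B_P$ on the core and the teeth of each plate $P$, and zero elsewhere. The unknown pixels are the cores and teeth of all plates of generation at least $1$. All other pixels form the mask $C$, and $f:=u^\circ$ on $C$. Thus $f$ takes only the values $0$ and $B$.

Let $\mathcal H$ be the space of images that vanish on $C$. For a cell $Q$, let $\Pi_Q$ be the orthogonal projection of $\mathbb R^2$ onto $(D_Qu^\circ)^\perp$. It is the identity if $D_Qu^\circ=0$. For $h\in\mathcal H$, put

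$$s_Q:=|\Pi_QD_Qh|,\qquad S(h):=\sum_Qs_Q,\qquad S_P:=\sum_{Q\cap P\ne\emptyset}s_Q,$$

where $|\cdot|$ is the Euclidean norm. Then $\sum_PS_P\le4S(h)$. We need the value of $s_Q$ for three kinds of cells.

(a) If $Q$ lies in a core, then $s_Q=|D_Qh|$.

(b) Let $x$ be a tooth of $P$ with number $k$. Let $Q\subset P$ consist of $x$, the ring pixel with number $k+1$, and their two neighbors in the core. The difference of $u^\circ$ vanishes on the diagonal through $x$ but not on the other diagonal. Hence $s_Q=|h(x)-h(\tilde x)|$, where $\tilde x$ is the core pixel diagonally opposite to $x$. Note that $\pi(\tilde x)=\pi(x)$.

(c) Let $Q$ consist of a pair of teeth $x\in P$, $x'\in P'$ and the next pair of the same contact. Both $u^\circ$ and $h$ vanish on the latter pair. Hence $s_Q=|h(x)-\alpha_Ph(x')|/\sqrt{1+\alpha_P^2}$.

We start with a discrete form of the usual trace inequality for functions of bounded variation.

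**Lemma 3.1.** *Let $y$ be a function with mean $\bar y$ on a grid rectangle with shorter side $t$. Let $\mathrm{TV}(y)$ be the sum of its absolute differences over all horizontally or vertically adjacent points. Then every horizontal or vertical segment $I$ of $k$ points satisfies*

$$\sum_I|y-\bar y|\le2\lceil k/t\rceil\,\mathrm{TV}(y).$$

*Proof.* We may assume that $k\le t$ and that the columns have $t$ points. Split $\mathrm{TV}(y)$ into its horizontal part $\mathrm{TV}_1$ and its vertical part $\mathrm{TV}_2$. Every column mean differs from $\bar y$ by at most $\mathrm{TV}_1/t$. Every value differs from its column mean by at most the variation along that column. For horizontal $I$, the sum is therefore at most $\mathrm{TV}_1+\mathrm{TV}_2$.

For vertical $I$, apply the transposed argument in a $t\times t$ subsquare containing $I$. If $y'$ is the mean over this subsquare, we get $\sum_I|y-y'|\le\mathrm{TV}(y)$. Since $y'$ is an average of column means, we also have $t|y'-\bar y|\le\mathrm{TV}_1$. ∎

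Let $X$ be the set of unknown pixels that are teeth or lie in the first or last $d$ rows or columns of a core. If $u^\circ$ is not constant on a window $W_j$, then all unknown pixels of $W_j$ belong to $X$.

**Lemma 3.2.** *For all $h\in\mathcal H$, we have $\sum_{x\in X}|h(x)|\lesssim L^2S(h)$. In particular, the constant does not depend on $\nu$.*

*Proof.* Fix a plate $P$ and a color $e$. For each cell $Q$ in the core, let $y_e(Q)$ be the mean of $h$ over the two pixels of color $e$ in $Q$. It differs from each of these two values by at most $s_Q/2$. Horizontally or vertically adjacent cells share a pixel of color $e$, so $\mathrm{TV}(y_e)\le2S_P$. Let $h_{P,e}$ be the mean of $y_e$. It is zero for plates of generation $0$.

The core cells form a grid rectangle with shorter side $t_P-3\ge t_P/2$. A segment $I$ of $k$ core pixels is covered by a parallel segment of at most $k$ core cells, and each of these cells contains at most one pixel of $I$ of either color. Lemma 3.1 gives

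$$\sum_{x\in I}|h(x)-h_{P,\pi(x)}|\lesssim(1+k/t_P)\,S_P .\tag{9}$$

A plate has at most five contacts, each of length at most $t_P$. So (9) and (b) imply

$$\sum_{x\text{ tooth of }P}|h(x)-h_{P,\pi(x)}|\lesssim S_P .\tag{10}$$

Now let $P'$ be a child of $P$. We sum (c) over those pairs of teeth in their contact whose pixel in $P$ has color $e$. There are at least $t_P/36$ such pairs. Using (10) for both plates, we obtain

$$t_P\,|h_{P,e}-\alpha_Ph_{P',1-e}|\lesssim S_P+S_{P'} .$$

Put $Y_P:=t_P(|h_{P,0}|+|h_{P,1}|)$. We add the inequalities for both colors, average over the $k_P$ children, and insert (8). With an absolute constant $c$, this gives

$$Y_P\le q\sum_{P'}Y_{P'}+c\Big(S_P+\sum_{P'}S_{P'}\Big).$$

Each plate is a child of at most one plate, and $Y_P=0$ in generation $0$. Summing over $P$ yields $(1-q)\sum_PY_P\lesssim S(h)$, that is,

$$\sum_PY_P\lesssim L\,S(h).$$

Finally, $X\cap P$ is covered by the teeth of $P$ and by $4d$ core segments of length at most $2Lt_P$. By (9) and (10), we have $\sum_{X\cap P}|h|\lesssim L(Y_P+S_P)$. Summation over $P$ completes the proof. ∎

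We now choose the weights and the rotations. At level 1, the second coefficient in (3) gets the weight $\kappa$. All other coefficients get the weight $1$. No rotation is applied at the levels $2,\dots,m$. Let $x_0\in X$ be a corner of the core of the last plate.

**Lemma 3.3.** *There is a constant $c_*=c_*(m)\in(0,\frac1{200}]$ with the following property. If $L\le c_*\sqrt\kappa$, then the vectors $v_Q$ can be chosen, independently of $B$, such that*

$$F_0(u^\circ+h)\ge F_0(u^\circ)-h(x_0)\qquad\text{for all }h\in\mathcal H .$$

*Proof.* If $D_Qu^\circ\ne0$, set $v_Q:=D_Qu^\circ/|D_Qu^\circ|$. However the remaining $v_Q$ are chosen, all coefficients of $u^\circ$ with weight $\kappa$ vanish, and the linear functional

$$g(h):=\sum_{j:\ \langle a_j,u^\circ\rangle\ne0}\operatorname{sgn}\langle a_j,u^\circ\rangle\,\langle a_j,h\rangle$$

is the same. The windows in this sum contain no unknown pixels outside $X$. By (2) and Lemma 3.2, we have for sufficiently small $c_*$ that

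$$|g(h)+h(x_0)|\le(4m+1)\sum_{x\in X}|h(x)|\le\frac\kappa{\sqrt8}\sum_Q|\Pi_QD_Qh|,\qquad h\in\mathcal H .$$

By the Hahn–Banach theorem, there are vectors $z_Q$ in the range of $\Pi_Q$ with $|z_Q|\le\kappa/\sqrt8$ and

$$g(h)+h(x_0)=-\sum_Qz_Q\cdot D_Qh,\qquad h\in\mathcal H .$$

On the cells with $D_Qu^\circ=0$, we choose $v_Q$ orthogonal to $z_Q$. Then $z_Q$ is a multiple of $v_Q^\perp$ on every cell. Convexity of the terms with weight $1$ gives

$$F_0(u^\circ+h)-F_0(u^\circ)\ge g(h)+\frac\kappa{\sqrt8}\sum_Q|v_Q^\perp\cdot D_Qh|\ge g(h)+\sum_Qz_Q\cdot D_Qh=-h(x_0).$$

Neither $g$ nor the projections $\Pi_Q$ depend on $B$. ∎

These lemmas lead to the lower bound.

**Theorem 3.4.** *There are constants $\kappa_0,c_1,c_3>0$, depending only on $m$, such that the following holds for $N\ge\kappa\ge\kappa_0$. Give the weight $\kappa$ to the second rotated coefficient at level 1 and the weight $1$ to all other coefficients. Then there exist a mask $C$, a function $f_0:C\to\{0,1\}$, rotations, and a pixel $x_0$ such that, for all $B>0$ and $\lambda\ge0$, every solution $u^*$ of (5) with $f=Bf_0$ satisfies*

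$$u^*(x_0)\ge c_3\,\kappa^{-1}B\,N^{1-c_1/\sqrt\kappa}-\kappa^2\lambda N .$$

*Proof.* Let $L:=\lfloor c_*\sqrt\kappa\rfloor$. Take $\kappa_0\ge16d^2$ so large that $L\ge7$. Since $t_1\le48$ and $n\ge\sqrt\kappa$, condition (7) holds for $\nu=1$. Let $\nu$ be the largest integer for which it holds. Then

$$n<2Lt_{\nu+1}+2d\lesssim L(2/q)^\nu .$$

Write $2q=(2/q)^\beta$. Since $\log(1/q)\le1/(L-1)$, we have

$$1>\beta=1-\frac{2\log(1/q)}{\log(2/q)}\ge1-\frac3{L-1}\ge\max\Big\{\frac12,\ 1-\frac{c_1}{\sqrt\kappa}\Big\}$$

for a suitable $c_1$. Hence

$$u^\circ(x_0)=(2q)^{2\nu}B\gtrsim(N/L^2)^\beta B\ge\kappa^{-1}B\,N^{1-c_1/\sqrt\kappa}.$$

By (6) and the minimality of $u^*$,

$$F_0(u^*)\le F_0(u^\circ)+\tfrac\lambda2(\kappa^2+3m-1)N\le F_0(u^\circ)+\kappa^2\lambda N .$$

Lemma 3.3 with $h=u^*-u^\circ$ now gives $u^*(x_0)\ge u^\circ(x_0)-\kappa^2\lambda N$. ∎

*Remark* 3.5. Every window that contains an unknown pixel lies inside the image. The example is therefore unaffected if mirrored boundary conditions are used instead of periodic ones. It also applies to the variant for noisy data [3, Algorithm II.1]. By (2), the additional shrinkage step of that variant changes each pixel by at most $4m\kappa\lambda$.

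## 4. Upper bound.

In the example, each generation uses a fraction of about $1/L$ of the available area, and the boundaries of its plates cause a relative loss of about $L/\kappa$. The two effects balance at $L\approx\sqrt\kappa$. We now show that this tradeoff cannot be avoided.

Throughout this section, $\kappa\ge1$, $\lambda\ge0$, and $u$ solves (5) for data with $|f|\le B$ on $C$, where $B>0$. We extend all quantities periodically to $\mathbb Z^2$ and set $w:=|u|$. For a function $g$ and a finite set $R$, we write $g(R):=\sum_{x\in R}g(x)$. Distances are measured in the maximum norm. For a square $R$, let $Z(R)$ be the set of pixels within distance $d$ of both $R$ and its complement.

With the notation of Lemma 2.1, define

$$e(x):=\sum_{j:\ x_j=x}\sigma_j\langle a_j,u\rangle\ge0,\qquad G:=4(u\mu-e)-3\lambda .$$

By (4) and Lemma 2.1,

$$|\nabla w|\le|\nabla u|\le4e+3\lambda .\tag{11}$$

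The next lemma is a local energy balance of Caccioppoli type.

**Lemma 4.1.** *The function $G$ has the following properties:*

(i) $G+|\nabla w|\le16m\kappa B\,\mathbf 1_{\{w\le B\}}$;

(ii) $G(R)\le16m\kappa\,w(Z(R))$ *for every square $R$;*

(iii) $G(\Omega)=-3\lambda N$.

*Proof.* By (11), we have $G+|\nabla w|\le4u\mu$. The function $\mu$ is supported in $C\subset\{w\le B\}$, and $|\mu|\le4m\kappa$ by (2). This proves (i). Next,

$$(u\mu-e)(R)=\sum_j\sigma_j\big(\langle a_j,u\mathbf 1_R\rangle-\mathbf 1_R(x_j)\langle a_j,u\rangle\big).$$

A term vanishes unless $W_j$ meets both $R$ and its complement. In that case $W_j\subset Z(R)$, and the term is at most $\kappa\sum_y|a_j(y)|w(y)$. Now (2) gives (ii). Finally, summation over one period gives $(u\mu)(\Omega)=e(\Omega)$, which is (iii). ∎

For a subset $E$ of a square $Q$, let $\operatorname{Per}(E;Q)$ be the number of horizontally or vertically adjacent pairs in $Q$ with exactly one pixel in $E$. We use a standard dyadic version of Gustin's boxing inequality [5] and include its short proof.

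**Lemma 4.2.** *Let the side of $Q$ be a power of two, and let $E\subset Q$ with $|E|\le|Q|/2$. Then $E$ is covered by disjoint dyadic subsquares of $Q$ whose sides sum to at most $8\operatorname{Per}(E;Q)$.*

*Proof.* Take the maximal dyadic subsquares in which $E$ has density greater than $1/2$, and then the maximal ones among their parents. These parents are disjoint and cover $E$. In each of them, $E$ has density in $(1/8,1/2]$. Consider one of them, of side $\rho$.

If it has one row inside $E$ and one row disjoint from $E$, then each of its columns contributes to the perimeter. If it has no row inside $E$, then at least $\rho/8$ rows contribute. If it has no row disjoint from $E$, then at least $\rho/2$ rows contribute. ∎

We separate extended parts of the level sets of $w$ from small peaks, in the spirit of the area openings of mathematical morphology [12]. Call two pixels *linked* if their distance is at most $d$. Components always refer to this relation. The *size* of a set is the side of the smallest square containing it, or $\infty$ if the set is unbounded. Let $H(t,\rho)$ be the union of the components of $\{w>t\}$ of size at least $\rho$, and put

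$$U(t,\rho):=(w-t)\mathbf 1_{H(t,\rho)} .$$

Let $x,y$ be adjacent pixels with $w(x)\ge w(y)$. Then

$$U(t,\rho)(x)-U(t,\rho)(y)=\mathbf 1_{H(t,\rho)}(x)\cdot\operatorname{length}\big([w(y),w(x)]\cap(t,\infty)\big).$$

This quantity lies in $[0,w(x)-w(y)]$ and is nonincreasing in both $t$ and $\rho$. Hence $|\nabla U(t,\rho)|\le|\nabla w|$, and for $t\le t'$ and $\rho\le\rho'$,

$$|\nabla U(t,\rho)|-|\nabla U(t',\rho')|=\big|\nabla\big(U(t,\rho)-U(t',\rho')\big)\big|\ge0 .\tag{12}$$

We next fix the parameters of the induction. Let $\delta:=c_0/\sqrt\kappa$, and let $M$ be the power of two with $\delta^{-2}\le M<2\delta^{-2}$. The constant $c_0=c_0(m)>0$ is taken so small that, for all $\kappa\ge1$,

$$\delta\le\tfrac14,\qquad M\ge2^{14}d,\qquad M^\delta\le\tfrac98 .$$

One more smallness condition on $c_0$ appears at the end of the next proof. Set $\tau:=2^{21}d$ and $K:=32m\kappa B+B/\delta$. For $r=1,2,4,\dots$, define

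$$\gamma_r:=Kr^{-\delta},\qquad T_r:=\tau\delta\gamma_r\,r,\qquad \Gamma_r:=G+\tfrac12|\nabla U(T_r,r)|+\tfrac12|\nabla U(T_r,r/M)| .$$

The levels $T_r$ increase, $T_1\ge B$, and $T_{r/2}\le\frac34T_r$. By (12) and Lemma 4.1(i),

$$\Gamma_r\le\Gamma_\rho\le16m\kappa B\,\mathbf 1_{\{w\le B\}}\qquad\text{for }\rho\le r .\tag{13}$$

**Lemma 4.3.** *If $c_0$ is sufficiently small, then for every power of two $r$ and every square $Q$ of side $r$,*

$$\Gamma_r(Q)\le\gamma_r\Big(r^2-\tfrac12\,|Q\cap\{w>T_r\}|\Big).\tag{14}$$

*Proof.* In this proof, $\rho$ ranges over powers of two, and the constants in $\lesssim$ do not depend on $c_0$.

For $r\le M$, we have $\gamma_r\ge K/2\ge16m\kappa B$, so (14) follows from (13). Let $r\ge2M$. Assume that (14) holds at all smaller scales but fails for a square $Q$ of side $r$. Write $\gamma:=\gamma_r$ and $\ell:=r/M$. In particular,

$$\Gamma_r(Q)>\gamma r^2/2 .\tag{15}$$

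By (13) and the induction hypothesis, every square $Q'$ of side $\rho<r$ satisfies

$$\Gamma_r(Q')\le\gamma_\rho\rho^2 .\tag{16}$$

For $\rho<r$, tile $Q$ by squares of side $\rho$, add their inequalities (14), and subtract the violated inequality for $Q$. This gives

$$(\Gamma_\rho-\Gamma_r)(Q)+\frac\gamma2\,|Q\cap\{T_\rho<w\le T_r\}|\le(\gamma_\rho-\gamma)\,r^2 .\tag{17}$$

By (12), each of the two gradient terms contributes a nonnegative amount to $\Gamma_\rho-\Gamma_r$. We will use (17) to find a subsquare that violates Lemma 4.1(ii).

*Step 1: Removing a thin frame.* Let $R_k$ be obtained from $Q$ by removing $k$ rings of pixels, where $d\le k\le2^{-12}r$. Split $Q\setminus R_k$ into frames whose widths are the terms of the binary expansion of $k$, with the widest frame outermost. A frame of width $\rho$ is tiled by at most $4r/\rho$ squares of side $\rho$. By (16),

$$\Gamma_r(Q\setminus R_k)\le4r\sum_{\rho\le2^{-12}r}\gamma_\rho\rho\le4\gamma r^2\sum_{i\ge12}2^{-i/2}\le\frac{\gamma r^2}4 .$$

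Together with (15), this shows that

$$\Gamma_r(R_k)>\gamma r^2/4 .\tag{18}$$

Note also that $Z(R_k)\subset Q$, and that each pixel lies in at most $2d$ of the sets $Z(R_k)$.

*Step 2: Avoiding the extended high regions.* Let

$$V:=U(T_{r/2},\ell/2)-U(T_r,\ell).$$

By (12) and (17),

$$|\nabla V|(Q)\le2(2^\delta-1)\gamma r^2\le2\delta\gamma r^2 .$$

The coarea formula provides a $t\in(0,T_r/4)$ such that $E:=Q\cap\{V>t\}$ satisfies $\operatorname{Per}(E;Q)\le8r/\tau$. We have $w>B$ on $E$. Since $T_r-T_{r/2}\ge T_r/4$, we also have

$$Q\cap H(T_{r/2},\ell/2)\cap\{w>T_r\}\subset E .\tag{19}$$

By Lemma 4.2, one of the sets $E$ and $Q\setminus E$ is covered by disjoint dyadic subsquares of sides $\rho_i$ with $\sum_i\rho_i\le64r/\tau<r$. Suppose that it is $Q\setminus E$. By (13), $\Gamma_r\le0$ on the uncovered part of $Q$. Then (16) gives

$$\Gamma_r(Q)\le\sum_i\gamma_{\rho_i}\rho_i^2\le\gamma r\sum_i\rho_i\le64\gamma r^2/\tau,$$

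which contradicts (15). Hence $E$ is covered.

A square of side $\rho_i$ meets at most $\rho_i+2d-1\le2d\rho_i$ of the sets $Z(R_k)$. So at most $128dr/\tau=2^{-14}r$ of these sets meet $E$. Since $d\le2^{-14}r$, at least $2^{-13}r$ indices $k\in[d,2^{-12}r]$ satisfy $Z(R_k)\cap E=\emptyset$. We call these indices *good*.

*Step 3: The sum of $w$ outside $E$.* We claim that

$$w(Q\setminus E)\lesssim\delta^2\gamma r^3 .\tag{20}$$

First consider the pixels with $w\le T_r$. For $\rho=2^{-i}r$, inequality (17) yields

$$|Q\cap\{T_\rho<w\le T_{2\rho}\}|\le2(2^{i\delta}-1)r^2\le2i\delta\,2^{i\delta}r^2 .$$

Moreover, $T_{2\rho}\le2\tau\delta\gamma r\,2^{-i(1-\delta)}$. Since $r\ge\delta^{-2}$, we also have $T_1=\tau\delta\gamma r^\delta\le\tau\delta^2\gamma r$. Therefore

$$w(Q\cap\{w\le T_r\})\le\tau\delta^2\gamma r^3\Big(1+4\sum_{i\ge1}i\,2^{-i(1-2\delta)}\Big)\lesssim\delta^2\gamma r^3 .$$

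Now let $x\in Q\setminus E$ with $w(x)>T_r$. By (19), $x\notin H(T_{r/2},\ell/2)$. Hence

$$w(x)\le4\big(w(x)-T_{r/2}\big)=4\sum_{\rho<\ell/2}V_\rho(x),\qquad V_\rho:=U(T_{r/2},\rho)-U(T_{r/2},2\rho)\ge0 .$$

By (12) and (17),

$$|\nabla V_\rho|(Q)\le\big(|\nabla U(T_\rho,\rho)|-|\nabla U(T_r,r)|\big)(Q)\le2\gamma_\rho r^2 .$$

The function $V_\rho$ is supported on components of $\{w>T_{r/2}\}$ of size less than $2\rho$. It therefore has a zero in every horizontal run of $2\rho$ pixels. Splitting the rows of $Q$ into such runs gives

$$V_\rho(Q)\le2\rho\,|\nabla V_\rho|(Q)\le4\rho\gamma_\rho r^2 .$$

The sum over $\rho<\ell/2$ is $\lesssim\ell\gamma_\ell r^2=M^{\delta-1}\gamma r^3\lesssim\delta^2\gamma r^3$. This proves (20).

*Step 4: The contradiction.* Averaging (20) over the good indices, we find a good $k$ such that $R:=R_k$ satisfies $w(Z(R))\lesssim\delta^2\gamma r^2$. By Lemma 4.1(ii),

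$$G(R)\lesssim\kappa\delta^2\gamma r^2=c_0^2\,\gamma r^2 .\tag{21}$$

By (19), the set $H(T_r,r)$ does not meet $Z(R)$. It does not meet $R$ either, because a component of size at least $r$ would have to leave $R$ through $Z(R)$. Thus $|\nabla U(T_r,r)|=0$ on $R$. Using (12) and then (17) with $\rho=\ell$, we get

$$\begin{aligned}\Gamma_r(R)-G(R)&=\tfrac12\big(|\nabla U(T_r,\ell)|-|\nabla U(T_r,r)|\big)(R)\\&\le\tfrac12\big(|\nabla U(T_\ell,\ell)|-|\nabla U(T_r,r)|\big)(Q)\\&\le(M^\delta-1)\gamma r^2\le\gamma r^2/8 .\end{aligned}$$

With (18), this gives $G(R)>\gamma r^2/8$. For sufficiently small $c_0=c_0(m)$, this contradicts (21). ∎

We can now bound the solution pointwise.

**Theorem 4.4.** *There are constants $c_2,c_4>0$, depending only on $m$, with the following property. For every nonempty mask, all pixelwise rotations, all weights $\theta_j\in[1,\kappa]$, all $\lambda\ge0$, and all data with $|f|\le B$ on $C$, where $B>0$, every solution $u^*$ of (5) satisfies*

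$$\|u^*\|_\infty\le c_4\big(\kappa^2B\,N^{1-c_2/\sqrt\kappa}+\lambda N\big).$$

*Proof.* Let $u=u^*$, and fix $c_0$ as in Lemma 4.3. Then $K\lesssim\kappa B$. Choose a power of two $r$ with $\sqrt n\le r<2\sqrt n$, so that

$$T_r\lesssim\kappa BN^{1/4},\qquad \gamma_r\lesssim\kappa BN^{-\delta/4}.$$

It suffices to consider a pixel $x$ with $w(x)>T_r$. There are two cases.

1. Let $x\in H(T_r,r)$. Averaging (14) over all positions of $Q$ gives $\Gamma_r(\Omega)\le\gamma_rN$. By Lemma 4.1(iii),
$$|\nabla U(T_r,r)|(\Omega)\le2(\gamma_r+3\lambda)N .$$
The periodic function $U(T_r,r)$ vanishes on $C$. Summing its differences along a simple path from $x$ to $C$ in the periodic grid, we obtain
$$w(x)\le T_r+2(\gamma_r+3\lambda)N\lesssim\kappa BN^{1-\delta/4}+\lambda N .$$

2. Let $x$ lie in a component $E$ of $\{w>T_r\}$ of size less than $r$. Then $E\cap C=\emptyset$, so $\sum_j\sigma_j\langle a_j,u\mathbf 1_E\rangle=0$. At most $3md^2r^2$ indices $j$ have a window that meets $E$, and for each of them $w\le T_r$ on $W_j\setminus E$. By Lemma 2.1 and (2),
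$$e(E)\le\sum_{W_j\cap E\ne\emptyset}\sigma_j\langle a_j,u\rangle=\sum_{W_j\cap E\ne\emptyset}\sigma_j\langle a_j,u-u\mathbf 1_E\rangle\lesssim\kappa T_rr^2 .$$
Move from $x$ in the direction $(1,0)$ to the first pixel outside $E$. There $w\le T_r$. By (11),
$$w(x)\le T_r+4e(E)+3\lambda r^2\lesssim\kappa^2BN^{3/4}+\lambda N .$$

Since $\delta\le1/4$, the assertion follows with $c_2=c_0/4$. ∎

Theorems 3.4 and 4.4 together give (1). They determine the order of the gap between the overshoot exponent and $1$.

**Corollary 4.5.** *Let $\kappa\ge\kappa_0$, let $N$ be sufficiently large in terms of $\kappa$ and $m$, and let $0\le\lambda\le BN^{-2c_1/\sqrt\kappa}$. Then*

$$N^{1-2c_1/\sqrt\kappa}\le\sup\frac{\|u^*\|_\infty}B\le N^{1-c_2/(2\sqrt\kappa)} .$$

*The supremum is taken over all masks, pixelwise rotations, weights in $[1,\kappa]$, data bounded by $B$, and solutions of (5).*

*Proof.* The two theorems with $\lambda=0$ show that $c_2\le c_1$. Under the assumption on $\lambda$, the additive terms in both theorems are of lower order in $N$. For large $N$, the factors depending on $\kappa$ and $m$ are absorbed by the change in the exponents. ∎

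*Remark* 4.6. In the regime of Corollary 4.5, the overshoot also shows in the error measure used in [3]. For the example of Theorem 3.4 and any reference image $\bar u$ with values in $[0,B]$, the single pixel $x_0$ gives

$$\|u^*-\bar u\|_2/\sqrt N\ge B\big(N^{1/2-2c_1/\sqrt\kappa}-N^{-1/2}\big).$$

For $\kappa>16c_1^2$, the PSNR relative to the peak value $B$ therefore tends to $-\infty$ as $N\to\infty$.

*Remark* 4.7. We have not optimized the constants, and $\kappa_0$ is large. The example lies within the scope of the convergence theorem of [3]. However, it uses different thresholds for the two rotated coefficients, and its rotations are not computed from a smoothed guess of the image. It therefore does not decide whether the particular variants (B) and (C) tested in [3] can have unbounded overshoot. Our bounds also leave open the behavior as $N\to\infty$ with $B/\lambda$ fixed. Finally, the proof of Lemma 3.3 obtains the rotations by convex duality (see, e.g., [8]) and gives no closed formula for them inside the plates.
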